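# A Pair-Counting Proof of the Exactness of an Extended Formulation for the Unrelated Parallel Machine Total Weighted Completion Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bülbül and Şen proved that a preemptive time-indexed model with binary job-to-machine assignments solves the non-preemptive total weighted completion time problem on unrelated parallel machines exactly. We give a short, self-contained proof of their theorem for positive integer processing times, non-negative weights, and jobs available at time zero. The central step is a double count: for two jobs on the same machine, the delays that they impose on each other's units of work add up to the product of their processing times. This identity bounds the cost of every feasible solution as it stands, even if the processing is fractional. It replaces the integrality of the transportation polytope and the Monge, interchange, or duality arguments of earlier proofs.

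**Keywords:** unrelated parallel machines; weighted completion time; preemptive relaxation; extended formulation; double counting.

---

## 1. Introduction

The purpose of this paper is to explain, by one elementary identity, why a preemptive model solves a non-preemptive scheduling problem. In this problem, $n$ jobs and $m$ machines are available from time zero. Job $j$ has a weight $w_j\ge 0$ and must run without interruption on a single machine. On machine $k$ it takes $p_{jk}$ time units, where $p_{jk}$ is a positive integer. Jobs on the same machine may not overlap, and we seek a schedule whose completion times $C_j$ minimize the cost $\sum_j w_jC_j$. We follow Bülbül and Şen (2017) in calling this problem *Rm-TWCT*.

The main theorem of Bülbül and Şen (2017, Theorem 2.1) states that their mixed integer program (**TR−A**), which may split a job over time but not over machines, is an exact formulation of *Rm-TWCT*. It is easy to see that an optimal schedule is represented in the model at its true cost. The substance of the theorem is that splitting gains nothing: on each machine, no feasible solution is cheaper than the weighted shortest processing time (WSPT) sequence of Smith (1956). This single-machine fact goes back to Dyer and Wolsey (1990), who build on Posner (1985).

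The proofs of it known to us fall into three groups.

- *Rearrangement.* Bülbül and Şen (2017) pass from a transportation problem to an assignment problem on unit tasks, verify the Monge property, and invoke the theorem on Monge assignment problems. The interchange argument of Goemans et al. (2002), which also covers release dates, is the simplest earlier proof that we know. It takes an optimal 0/1 solution, available by the integrality of the transportation polytope, and swaps misordered units until none remain. One may exchange fractional amounts instead, but a termination argument or an extremal choice of the solution is still needed.
- *Subset inequalities.* One proves a valid inequality for each set of jobs, shows that it is tight for the initial segments of the WSPT order, and combines these segments by summation by parts or by the greedy theorem for supermodular polyhedra (Queyranne, 1993; Goemans, 1996; Goemans et al., 2002).
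- *Duality.* One constructs a dual solution and verifies its feasibility and its value (Bülbül and Şen, 2017, Proposition 3.1; see also Jäger et al., 2024, Appendix C).

Our argument for this step is a direct computation on an arbitrary feasible solution. The solution is never rounded or modified, no multipliers have to be found, and neither idle periods nor ties need separate treatment. The theorem is that of Bülbül and Şen, and our contribution is this shorter route to it. Section 2 states the model, gives the complete proof without relying on any cited result, and identifies the earlier ideas behind it. Section 3 concludes.

## 2. The Extended Formulation for *Rm-TWCT*

Period $t$ is the interval $(t-1,t]$. Let $y_{jk}$ indicate that job $j$ is assigned to machine $k$, and let $x_{jkt}$ be the amount of processing that it receives there in period $t$. With $j=1,\dots,n$, $k=1,\dots,m$, and $t=1,\dots,H$, the model is

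$$(\mathbf{TR-A})\qquad \text{minimize}\quad \sum_{j,k,t} c_{jkt}\,x_{jkt} \tag{1}$$

$$\text{subject to}\quad \sum_t x_{jkt}=p_{jk}\,y_{jk}\qquad \text{for all } j,k, \tag{2}$$

$$\sum_j x_{jkt}\le 1\qquad \text{for all } k,t, \tag{3}$$

$$\sum_k y_{jk}=1\qquad \text{for all } j, \tag{4}$$

$$x_{jkt}\ge 0,\quad y_{jk}\in\{0,1\}\qquad \text{for all } j,k,t. \tag{5}$$

Writing $P=\sum_j\max_k p_{jk}$ and $p_{\max}=\max_{j,k}p_{jk}$, the cost coefficients and the horizon are

$$c_{jkt}=\frac{w_j}{p_{jk}}\left(t+\frac{p_{jk}}{2}-\frac12\right),\qquad H=\left\lceil \frac Pm\right\rceil+p_{\max}. \tag{6}$$

### 2.1 Exactness of (TR−A) by Counting Pairs

Deleting idle time delays no job, so from now on a *schedule* means one of the finitely many non-preemptive schedules without idle time. Its *encoding* sets $y_{jk}=1$ if job $j$ runs on machine $k$, sets $x_{jkt}=1$ if it does so in period $t$, and sets all other variables to zero. A *WSPT schedule* for an assignment $y$ runs the jobs of each machine $k$ in non-increasing order of $w_j/p_{jk}$, with ties broken arbitrarily.

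We begin with the routine direction. Both parts of the lemma are known: the cost identity is Lemma 2.1 of Bülbül and Şen (2017), who derive it from Bülbül et al. (2007), and the relocation of a last job appears in Azizoglu and Kirca (1999).

**Lemma 2.1** *If a schedule ends by time $H$, then its encoding is feasible for* (**TR−A**) *and has objective value $\sum_j w_jC_j$. Some optimal schedule ends by time $H$.*

**Proof.** Feasibility is immediate. A job $j$ on machine $k$ occupies $p_{jk}$ periods whose average index is $C_j-(p_{jk}-1)/2$, so by (6) it is charged $w_jC_j$.

Among the optimal schedules, take one that minimizes $\sum_j C_j$. Its least loaded machine is free by time $P/m$. If some job ended after $H$, we could move the last job of its machine to the end of the least loaded one. The moved job would finish by $P/m+p_{\max}\le H$, hence strictly earlier, and no other completion time would change. This contradicts the choice of the schedule. □

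The next proposition is the core of the proof.

**Proposition 2.1** *The objective value of any feasible solution $(x,y)$ of* (**TR−A**) *is at least the cost of any WSPT schedule for $y$.*

**Proof.** Both quantities are sums over the machines, so fix a machine and drop its index. By (2), only the jobs assigned to it contribute. Number them in the order of the WSPT schedule, so that the ratios $\rho_j=w_j/p_j\ge0$ are non-increasing. For two such jobs $i$ and $j$, possibly equal, let

$$a_{ij}=\sum_t x_{jt}\Big(\sum_{s<t}x_{is}+\tfrac12\,x_{it}\Big)\ \ge\ 0 .$$

This counts the pairs of a unit of $i$ and a unit of $j$ in which the unit of $i$ comes first, with pairs in the same period counted half. Every product $x_{is}x_{jt}$ is counted exactly once in $a_{ij}+a_{ji}$, so (2) gives

$$a_{ij}+a_{ji}=p_ip_j . \tag{7}$$

In particular, $a_{jj}=p_j^2/2$. By (3), the bracket in the definition of $a_{ij}$, summed over $i$, is at most $t-\frac12$. Hence job $j$ is charged

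$$\sum_t c_{jt}x_{jt}=\rho_j\Big(\frac{p_j^2}{2}+\sum_t\big(t-\tfrac12\big)x_{jt}\Big)\ \ge\ \rho_j\Big(\frac{p_j^2}{2}+\sum_i a_{ij}\Big)=w_jp_j+\rho_j\sum_{i\ne j}a_{ij}. \tag{8}$$

Sum (8) over $j$. Each pair $i<j$ contributes

$$\rho_j a_{ij}+\rho_i a_{ji}\ \ge\ \rho_j\,(a_{ij}+a_{ji})=w_jp_i \tag{9}$$

to the right hand side. The total is therefore at least $\sum_j w_j\sum_{i\le j}p_i$, which is the cost of the WSPT schedule on this machine. □

**Theorem 2.1** *For positive integer processing times and non-negative weights,* (**TR−A**) *is an exact formulation for Rm-TWCT. That is, the two optimal values coincide, and for every optimal solution $(x,y)$ of* (**TR−A**)*, any WSPT schedule for $y$ is optimal for Rm-TWCT and its encoding is a non-preemptive optimal solution of* (**TR−A**)*.*

**Proof.** Let $z^*$ be the optimal cost of *Rm-TWCT*. By Proposition 2.1, every feasible solution of (**TR−A**) has value at least $z^*$, and by Lemma 2.1 this value is attained.

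If $(x,y)$ is optimal, then a WSPT schedule for $y$ costs at most $z^*$ by Proposition 2.1, so it is optimal. Its machine loads are at most $H$ by (2) and (3). By Lemma 2.1, its encoding is thus feasible and has value $z^*$. □

The optimality of the WSPT rule was not assumed above. It follows from the case $m=1$, together with the single-machine corollary of Bülbül and Şen (2017).

**Corollary 2.1** *Under the assumptions of Theorem 2.1 with $m=1$, every WSPT schedule is optimal, and its encoding solves the transportation problem with supplies $p_{j1}$, unit demands in periods $1,\dots,P$, and costs (6), at the same value.*

**Proof.** Constraint (4) forces $y_{j1}=1$, so Theorem 2.1 applies to every WSPT schedule. Its encoding uses exactly the periods $1,\dots,P$ and therefore remains optimal when the later periods are deleted. □

Accounting for cost pair by pair is an old idea in scheduling, and the quantities $a_{ij}$ have close relatives. By (7), the fractions $a_{ij}/(p_ip_j)$ and $a_{ji}/(p_ip_j)$ add up to one, like the linear ordering variables of Potts (1980), and (9) is the usual bound for a pair of such variables. For $i\neq j$, the first fraction is also the probability that $i$ precedes $j$ when each job independently draws a random instant of its own processing. That sampling scheme underlies the approximation algorithms of Schulz and Skutella (2002) and Goemans et al. (2002). Pairwise delays are used by Motwani et al. (1994), and the WSPT cost is written as a quadratic form over pairs by Skutella (2001) and Cole et al. (2010, Lemma 3.1). The step taken here is to apply this accounting directly to the variables $x_{jkt}$, so that the capacity constraints yield (8). We have not found the exactness theorem proved in this way elsewhere.

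## 3. Conclusions and Future Research

Apart from the routine encoding of an optimal schedule, the exactness of (**TR−A**) comes down to the three lines (7)–(9). The processing requirements fix the total mutual delay of two jobs, the capacity constraints make the objective pay for that delay, and the payment is smallest when all of it falls on the job with the lower ratio $w_j/p_j$.

The bound is tight because all jobs are available at time zero, so that one schedule without idle time orders every pair in the cheaper way. With release dates this can fail, and our argument does not establish the more general single-machine result proved by Goemans et al. (2002). Whether a similar count can do so is left for future work.
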